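# Exact Nash Equilibria of Heterogeneous Multichannel ALOHA Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the computation of a stable channel allocation in a multichannel ALOHA network. Each user selects one collision channel, and users differ in both their transmission probabilities and their collision-free rates. Cohen and Leshem used a potential function to show that a pure Nash equilibrium exists, but their argument gives no polynomial bound on the time needed to find one. We prove that, for arbitrary rational probabilities and rates, an exact pure equilibrium can be computed in deterministic polynomial time. The algorithm confines the channel loads to nested windows and fixes a user's channel once the windows are as narrow as that user's own load. The windows come from fixed points of maximum-norm contractions, for which we invoke a recent algorithm of OpenAI. The method also covers users that adapt their probabilities through bounded, monotone, Lipschitz and efficiently computable back-off rules. There it finds an ε-equilibrium in time polynomial in the input length and log(1/ε). Finally, for fixed probabilities and positive rates, we show that some equilibrium keeps every channel load within the largest single-user load of its fluid value. The algorithm requires a coordinator, and its running time has high degree.

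***Index Terms***—Collision channels, multichannel ALOHA, Nash equilibrium, weighted congestion games, contraction mappings.

## I. Introduction

In a multichannel random access network, each user must weigh the quality of a channel against the traffic that it already carries. A choice made by one user changes the success probabilities of the others and may cause them to switch. The network is at rest only at a pure Nash Equilibrium Point (NEP), where no user gains by switching.

In [1], Cohen and Leshem studied this problem for heterogeneous ALOHA networks, in which every user has its own transmission probability and its own rate on each channel. They exhibited an ordinal potential and concluded that sequential best responses stop after finitely many steps. Finite convergence on interference graphs was established in [2]. These results leave open whether an equilibrium of a large network can be found efficiently. In this paper we answer that question for the game of [1].

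After taking logarithms, the game is a weighted congestion game on identical parallel links with player-specific constants, whose potential is due to Mavronicolas *et al.* [3]. Polynomial algorithms are known when one kind of heterogeneity is restricted. The algorithm of [4] applies when all users have the same transmission probability. The algorithm of [5] allows different probabilities, but each user must value all of its usable channels equally. In that case, as in other load-balancing games, an improving move lowers the sorted load vector. In the ALOHA game, however, a user may gain by moving from the least loaded channel to the most loaded one. To our knowledge, no polynomial algorithm was known for the general game.

The potential alone does not settle the matter. Best responses can take $2^{\Omega(\sqrt N)}$ steps for $N$ users on identical links when the update order is unfavorable [6]. Moreover, finding a pure equilibrium of a weighted congestion game on a general network is PLS-complete even when each delay equals the load [7].

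Our main result is that an exact NEP of the game of [1] can be computed in polynomial time, for any numbers of users and channels and any rational data (Theorem 2). We derive it from a more general result, in which users also lower their transmission probabilities when their channel becomes busier. Under assumptions A(1), A(2) below, a joint ε-equilibrium of channels and probabilities is found in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 1). Existence of equilibria in related variable-demand games was studied in [8]. Finally, for fixed probabilities and positive rates, we compare the computed equilibrium with the fluid equilibrium, channel by channel and user by user (Theorem 3).

Several ingredients come from earlier work. Treating users by decreasing weight, with load intervals as wide as the current weight, appears in [5]. Prices that balance an allocation up to one item are used in fair division [9]. Our rounding refines that of [10], [11]. The contraction solver is due to OpenAI [12], and we use it as a black box. The new steps are the construction of nested price windows for arbitrary user-specific rates, and the contraction that produces them.

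Section II introduces the model. Section III presents the algorithm, and Section IV proves the lemma on which it rests. Section V examines the performance of the resulting equilibrium.

## II. Network Model

There are $N$ backlogged users and $K$ slotted collision channels. User $n$ selects a channel $k_n$ and transmits on it with probability $P_n\in(0,1)$. In [1], $P_n$ is a cap, and transmitting at the cap is always optimal. The collision-free utility of user $n$ on channel $k$ is $u_n(k)\ge0$. Let
$$b(k)=\prod_{i:\,k_i=k}(1-P_i),\qquad r_n(k)=u_n(k)\prod_{i\ne n:\,k_i=k}(1-P_i).$$
Thus $b(k)$ is the idle probability of channel $k$, and the rate of user $n$ is $R_n=P_nr_n(k_n)$.

**Definition 1:** An allocation $(k_1,\dots,k_N)$ is a NEP if $r_n(k_n)\ge r_n(k)$ for all $n$ and $k$.

We define the *weight* of a user, its *cost* on a channel, and the *load* of a channel by
$$w_n=-\ln(1-P_n),\qquad c_n(k)=-\ln u_n(k),\qquad L(k)=\sum_{n:\,k_n=k}w_n=-\ln b(k).$$

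We also allow a user to adapt its probability to the observed value of $u_n(k_n)b(k_n)$. Such a user follows a *back-off rule* $w_n=\omega_n(L(k_n)+c_n(k_n))$. We assume the following.

**A(1)** Each $\omega_n:\mathbb R\to[0,W]$ is nonincreasing and $\Lambda$-Lipschitz. The integers $W\ge1$ and $\Lambda\ge0$ are given in binary.

**A(2)** The costs $c_n(k)$ are rational numbers given in binary. Each $\omega_n$ maps rationals to rationals and is computable in polynomial time.

Fixed probabilities correspond to constant rules. Monotone rules also arise from energy costs. Suppose that a user maximizes $Pr_n(k)-e_n(P)$, where $(1-P)e_n'(P)$ is nonnegative and increasing. Its first-order condition is $(1-P)e_n'(P)=u_n(k)b(k)$, so it transmits less on a busier channel.

**Definition 2:** Channels $k_n$ and weights $w_n$ form an *ε-equilibrium* if, for every $n$ and every $k\ne k_n$,
$$L(k_n)-w_n+c_n(k_n)\le L(k)+c_n(k)+\varepsilon, \tag{1}$$
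$$\bigl|w_n-\omega_n(L(k_n)+c_n(k_n))\bigr|\le\varepsilon. \tag{2}$$

Condition (1) says that $r_n(k_n)\ge e^{-\varepsilon}r_n(k)$.

We use the following result from the preprint [12]. An exposition is given in [13], and the form below is stated and proved in [14, Lemma 4].

**Proposition 1 ([12]–[14]):** *Let $f:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm, and let an oracle evaluate $f$ at dyadic points to any requested accuracy. A dyadic point $x$ with $\|f(x)-x\|_\infty\le2^{-m}$ can be found deterministically in time polynomial in $d$ and $m$, including the lengths of all queries and answers.*

## III. The Window Algorithm

### A. Rationale

Consider fixed weights, and suppose that the final load of every channel $k$ is guaranteed to lie in a window $[z(k)-t,\,z(k)]$. Suppose also that a user of weight $w_n=t$ occupies a channel $j$ minimizing $z(j)+c_n(j)$. Then, for every $k$,
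$$L(j)-w_n+c_n(j)\le z(j)-t+c_n(j)\le z(k)-t+c_n(k)\le L(k)+c_n(k).$$
This user will be satisfied wherever the loads fall inside the windows, so its channel can be fixed.

We therefore treat the upper ends $z(k)$ as prices and shrink the windows, keeping each inside its predecessor. A user is fixed whenever the common width reaches its weight.

### B. Valid States

A *state* consists of an allocation, a price vector $z\in\mathbb R^K$, a width $t\ge0$, and a set $M$ of *mobile* users. For any price vector $q$, put
$$w_n(k;q)=\omega_n(q(k)+c_n(k)),\qquad \bar w(q)=\max_{n\in M}\max_k w_n(k;q),$$
with $\bar w=0$ when $M$ is empty. The load of channel $k$ *at prices $q$* is the sum of $w_n(k;q)$ over its users.

**Definition 3:** A state is *η-valid* if its loads at prices $z$ satisfy:

- **(V1)** $z(k)-t-\eta\le L(k)\le z(k)+\eta$ for every $k$;
- **(V2)** $z(k_n)+c_n(k_n)\le z(k)+c_n(k)+\eta$ for every $n\in M$ and every $k$;
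- **(V3)** $\bar w(z)\le t$.

Let $C=(2N+2)(1+N\Lambda)$. The next lemma is proved in Section IV.

**Lemma 1:** *Assume A(1), A(2), and let $\eta>0$ be rational. From an η-valid state with dyadic $z,t$, one can compute in polynomial time a $C\eta$-valid state with dyadic $z',t'$ and the same set $M$, such that:*

1. *users outside $M$ keep their channels;*
2. *$[z'(k)-t',z'(k)]\subseteq[z(k)-t,z(k)]$ for every $k$;*
3. *$\bar w(z')\ge t'-\eta$.*

*The number of binary places grows by at most a polynomial in $N$, $K$, $\log(2+\Lambda)$ and $\log(2+t/\eta)$.*

**Table I: Window algorithm**

| Step | Operation |
|---|---|
| Initialize | Place every user on a channel of highest collision-free utility. Set $M\leftarrow\{1,\dots,N\}$, $t\leftarrow NW$, $z(k)\leftarrow NW$ for all $k$, and $\eta\leftarrow\varepsilon/((4+2\Lambda)C^{N+1})$. |
| Repeat $N+1$ times | Replace the state by the output of Lemma 1, and set $\eta\leftarrow C\eta$. If $M\ne\emptyset$, remove from $M$ a user that attains $\bar w(z)$. |
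| Output | The channels $k_n$ and the weights $w_n=w_n(k_n;z)$. |

### C. Convergence of the Algorithm

**Theorem 1:** *Assume A(1), A(2), and let $\varepsilon=2^{-m}$ for an integer $m\ge1$. The algorithm in Table I returns an ε-equilibrium in time polynomial in the input length and $m$.*

*Proof:* The initial state is η-valid for every $\eta>0$, and removing a user from $M$ preserves validity. Hence Lemma 1 applies at every stage, and all states are $\eta^*$-valid for $\eta^*=\varepsilon/(4+2\Lambda)$. Throughout, $t\le NW$ and $\log(1/\eta)=O(m+N\log C)$. The lengths of all numbers and the running time are therefore polynomial.

Let $L$ and $w_n$ be the final loads and weights. Every user leaves $M$ in one of the first $N$ stages. Let $z,t$ be the prices and width when user $n$ leaves, and let $j$ be its channel.

By part 3 of the lemma, $\max_kw_n(k;z)\ge t-\eta^*$. By (V2) and A(1), $w_n(j;z)\ge t-(1+\Lambda)\eta^*$. Prices never increase, so
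$$w_n\ge t-(1+\Lambda)\eta^*.$$
Since the windows are nested, $z(k)-t-\eta^*\le L(k)\le z(k)+\eta^*$ for all $k$. Consequently,
$$\begin{aligned}
L(j)-w_n+c_n(j)&\le z(j)-t+c_n(j)+(2+\Lambda)\eta^*\\
&\le z(k)-t+c_n(k)+(3+\Lambda)\eta^*\\
&\le L(k)+c_n(k)+(4+\Lambda)\eta^*.
\end{aligned}$$
This proves (1).

In the last stage $M$ is empty, so the final width is at most $\eta^*$. Each final load is then within $2\eta^*$ of its final price. Hence the left side of (2) is at most $2\Lambda\eta^*\le\varepsilon$. ∎

We now return to fixed transmission probabilities and remove the error.

**Theorem 2:** *Given rational $P_n\in(0,1)$ and $u_n(k)\ge0$, an exact NEP of the multichannel ALOHA game can be computed deterministically in time polynomial in the input length.*

*Proof:* Let $B$ be the total bit length of all numerators and denominators in the input. Let ε be the largest power of two with $(N+2)\varepsilon<2^{-B-1}$. Approximate the weights by nonnegative rationals, and the finite costs by rationals, each to within ε. Let $W\ge1$ be the least integer bounding the approximate weights.

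A user whose utilities all vanish is indifferent, and we give it zero costs. We replace every other infinite cost by an integer exceeding all finite costs by more than $NW+1$. Condition (1) then keeps each remaining user off the channels on which its utility is zero.

Apply Theorem 1 with constant rules. Apart from the cancelled term $w_n$, condition (1) contains at most $N-1$ weights and two costs. In the original game, therefore, every user $n$ and channel $k\ne k_n$ with $u_n(k)>0$ satisfy
$$\ln\frac{r_n(k)}{r_n(k_n)}\le(N+2)\varepsilon<2^{-B-1}.$$

Each input number occurs at most once in this ratio, so the ratio is a fraction with denominator at most $2^B$. If it exceeded one, its logarithm would be at least $\ln(1+2^{-B})\ge2^{-B-1}$. Hence $r_n(k)\le r_n(k_n)$. ∎

**Corollary 1:** *Consider a weighted congestion game on parallel links in which player $n$ pays $L(k)+c_n(k)$ on link $k$, with positive rational weights and rational constants. A pure equilibrium can be computed in strongly polynomial time.*

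*Proof:* The equilibria depend only on the signs of $\{0,\pm1\}$-combinations of the weights and constants. The strongly polynomial preprocessing of Frank and Tardos [15] replaces these numbers by integers of $\mathrm{poly}(N,K)$ bits and preserves all such signs. For integer data, (1) with $\varepsilon=1/2$ implies (1) with $\varepsilon=0$. ∎

**Remark 1:** It suffices that the rules can be approximated to any requested number of bits in polynomial time. Take a dyadic grid of spacing $h$ covering all possible values of $L(k)+c_n(k)$. Define values on it by successive bisection, clipping each $h$-accurate value to $[0,W]$ and to the range between the values already fixed on either side. Linear interpolation, extended by constants, gives an exactly computable, nonincreasing, $(\Lambda+2)$-Lipschitz rule. On the covered range it is within $(\Lambda+1)h$ of $\omega_n$.

**Remark 2:** Monotonicity cannot be dropped from A(1). Suppose that each user transmits just often enough to meet a small rate demand, as in the single-channel model of [16]. Take two channels, two identical users confined to different channels, and a third user who values both equally. Whichever user shares a channel with the third must transmit more often than its counterpart. The third user then prefers the other channel, so no pure equilibrium exists.

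## IV. Shrinking the Windows

In this section we prove Lemma 1. Fix an η-valid state. For a trial width $s\in[0,t]$, the new windows lie inside the old ones exactly when the new prices belong to the cube
$$Q_s=\{q:\ z(k)-(t-s)\le q(k)\le z(k)\ \text{ for all }k\}.$$

We first associate with each price vector a set of windows that an allocation can meet. We then find prices that agree with their own windows, except on the boundary of $Q_s$. Finally, we correct the boundary channels.

### A. Fractional Demands and Their Rounding

Given $q\in\mathbb R^K$, each mobile user forms the demand
$$x_n(k)=\frac1\eta\max\{0,\ \lambda_n-q(k)-c_n(k)\},$$
where $\lambda_n$ is the unique number for which $\sum_kx_n(k)=1$. Since every $x_n(k)\le1$,
$$x_n(j)>0\ \Longrightarrow\ q(j)+c_n(j)\le q(k)+c_n(k)+\eta\quad\text{for all }k. \tag{3}$$

Raising one price $q(k)$ by $d\ge0$ raises $\lambda_n$ by an amount in $[0,d]$. It therefore lowers $x_n(k)$ by at most $d/\eta$ and lowers no other demand. Raising all prices equally changes no demand.

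We use the following continuous version of the floor function:
$$\varphi(X)=\lfloor X\rfloor+\max\{0,\ 1-NK(\lfloor X\rfloor+1-X)\}.$$
It is nondecreasing and $NK$-Lipschitz. Moreover, $\lfloor X\rfloor\le\varphi(X)\le X$ and $\varphi(X+1)=\varphi(X)+1$.

Let $X_k(y)$ be the sum of $x_n(k)$ over mobile users with $w_n(k;q)>y$. Define
$$H_s(q)(k)=\sum_{n\notin M:\,k_n=k}w_n(k;q)+\int_0^s\bigl[\varphi(X_k(y))+1\bigr]\,dy. \tag{4}$$
The integrand has at most $N+1$ constant pieces, so $H_s$ can be evaluated exactly in polynomial time.

**Lemma 2:** *If $\bar w(q)\le s$, one can assign each mobile user $n$, in polynomial time, to a channel $k$ with $x_n(k)>0$ so that the loads at prices $q$ satisfy*
$$H_s(q)(k)-s\le L(k)\le H_s(q)(k)\quad\text{for all }k.$$

*Proof:* For each channel $k$, list the mobile users by nonincreasing $w_n(k;q)$. Let $X_{k,i}$ be the total demand for $k$ of the first $i$ users on its list.

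Build a network with one unit of supply at each mobile user. Each channel has a path $(k,1)\to(k,2)\to\dots\to(k,|M|)\to\text{sink}$. If $x_n(k)>0$ and $n$ has position $i$ on the list of $k$, add an arc from $n$ to $(k,i)$. Require the flow $Z_{k,i}$ leaving $(k,i)$ to lie between $\lfloor X_{k,i}\rfloor$ and $\lceil X_{k,i}\rceil$.

The demands define a feasible flow. By flow integrality, it is the expectation of a random feasible integral flow. If $\varphi(X_{k,i})>\lfloor X_{k,i}\rfloor$, then
$$\Pr\bigl(Z_{k,i}=\lfloor X_{k,i}\rfloor\bigr)=\lfloor X_{k,i}\rfloor+1-X_{k,i}<\frac1{NK}.$$
There are at most $NK$ such pairs $(k,i)$, so some integral flow rounds all of them up. It satisfies $\lceil\varphi(X_{k,i})\rceil\le Z_{k,i}\le\lceil X_{k,i}\rceil$ for every pair. An integral flow obeying these bounds is found by a maximum-flow computation, and it defines the assignment.

Let $Z_k(y)$ count the mobile users assigned to $k$ whose weight exceeds $y$. The users with $w_n(k;q)>y$ form a possibly empty prefix of the list of $k$. Hence
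$$\varphi(X_k(y))\le Z_k(y)\le\varphi(X_k(y))+1.$$
All mobile weights are at most $s$, so the mobile load on $k$ equals $\int_0^sZ_k(y)\,dy$. Integration completes the proof. ∎

### B. A Contraction on the Prices

Put $D=N\Lambda+tN^2K/\eta$ and $\alpha=1/(N+1+D)$. Define
$$G_s(q)=(1-\alpha)q+\alpha H_s(q),$$
and let $T_s(q)$ be $G_s(q)$ clipped coordinatewise to $Q_s$.

**Lemma 3:** *The map $T_s$ is a $(1-\alpha)$-contraction of $\mathbb R^K$ in the maximum norm. The fixed points of $T_s$ and $T_{s'}$ are at distance at most $|s-s'|/\alpha$.*

*Proof:* Raise $q(k)$ by $d\ge0$. On the other channels, weights are unchanged and demands do not fall. Thus the other coordinates of $H_s$ do not fall.

On channel $k$, each weight falls by at most $\Lambda d$. Lowering one weight by an amount $a$ lowers (4) by at most $a$. For a mobile user, this holds because the integrand changes by at most one on an interval of length at most $a$. The change in demands lowers each $X_k(y)$ by at most $Nd/\eta$, and hence lowers the integral by at most $tN^2Kd/\eta$. In total, $H_s(q)(k)$ falls by at most $Dd$. Since $\alpha D\le1-\alpha$, the map $G_s$ is order preserving.

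Raising all prices by $d$ leaves the demands unchanged and raises no weight. Hence $G_s(q+d\mathbf 1)\le G_s(q)+(1-\alpha)d\mathbf 1$. For $d=\|q-q'\|_\infty$ we obtain
$$G_s(q')\le G_s(q+d\mathbf 1)\le G_s(q)+(1-\alpha)d\mathbf 1.$$
The same holds with $q$ and $q'$ exchanged. Clipping does not increase distances, which proves the first claim.

The integrand in (4) lies in $[1,N+1]$, and $\alpha(N+1)\le1$. Changing $s$ to $s'$ therefore moves both $G_s(q)$ and the clipping bounds by at most $|s-s'|$. So $\|T_s(q)-T_{s'}(q)\|_\infty\le|s-s'|$, and the second claim follows from the first. ∎

### C. Determining the New Width

Let $\zeta=\eta/(4+4\Lambda)$. For $s<t$, rescale $Q_s$ to $[-1,1]^K$ and apply Proposition 1. This gives $q^s\in Q_s$ with
$$\|T_s(q^s)-q^s\|_\infty\le\alpha\zeta. \tag{5}$$
For $s=t$ the cube is a single point, and $q^t=z$ satisfies (5). By Lemma 3, $q^s$ is within ζ of the fixed point of $T_s$.

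We maintain an interval $[s_0,s_1]$ with
$$\bar w(q^{s_0})\ge s_0,\qquad \bar w(q^{s_1})\le s_1.$$
By (V3), the interval $[0,t]$ qualifies. Its midpoint can always replace one of its endpoints, and we bisect until $s_1-s_0\le\alpha\zeta$. Lemma 3 then gives $\|q^{s_0}-q^{s_1}\|_\infty\le3\zeta$. Set $t'=s_1$ and $z'=q^{s_1}$. Since $\bar w$ is Λ-Lipschitz,
$$0\le t'-\bar w(z')\le\zeta+3\Lambda\zeta\le\eta.$$

This establishes (V3) and parts 2 and 3 of Lemma 1. The number of bisections and the number of bits of accuracy requested from Proposition 1 are both $O(\log(2+t/(\alpha\zeta)))$. The bound on binary places follows.

### D. Correcting the Boundary Channels

Apply Lemma 2 with $q=z'$ and $s=t'$. From now on, loads are taken at prices $z'$. Write $\delta=t-t'$, and let $d(k)=z(k)-z'(k)\in[0,\delta]$ be the price drop on channel $k$.

If $L(k)>z'(k)+\eta$, then $G_{t'}(z')(k)>z'(k)+\alpha\eta$. By (5), this coordinate must have been clipped to $z(k)$, and $d(k)\le\alpha\zeta$. The same reasoning applies at the lower face of the cube. Thus,
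$$L(k)>z'(k)+\eta\ \Longrightarrow\ d(k)\le\eta, \tag{6}$$
$$L(k)<z'(k)-t'-\eta\ \Longrightarrow\ d(k)\ge\delta-\eta. \tag{7}$$

Call a user's channel in the old state its *home*. A mobile user assigned elsewhere is *away*. If an away user $n$ has home $j$ and is on $k$, then (V2) and (3) give
$$z(j)+c_n(j)\le z(k)+c_n(k)+\eta,\qquad z'(k)+c_n(k)\le z'(j)+c_n(j)+\eta. \tag{8}$$
Adding the two inequalities yields
$$d(j)\le d(k)+2\eta. \tag{9}$$

We correct the loads in two phases. Every move returns an away user home, so there are at most $N$ moves in total.

*1) Overloaded channels:* While some channel has $L(k)>z'(k)+C\eta$, send an away user on $k$ home. By (6), (9) and induction, after $i$ moves every channel with $L(k)>z'(k)+\eta$ has $d(k)\le(2i+1)\eta$.

The required away user exists. Otherwise, every user on $k$ was there in the old state, and its weight has grown by at most $\Lambda d(k)$. Then (V1) would give
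$$L(k)\le z(k)+\eta+N\Lambda d(k)=z'(k)+\eta+(1+N\Lambda)d(k)\le z'(k)+C\eta.$$

A mobile user has weight at most $t'$, so the sending channel keeps a load above $z'(k)-t'$. No other load falls. Hence (7) still holds when this phase ends.

*2) Underloaded channels:* While some channel has $L(j)<z'(j)-t'-C\eta$, bring back an away user whose home is $j$. By (7), (9) and induction, after $i$ moves of this phase every channel with $L(j)<z'(j)-t'-\eta$ has $d(j)\ge\delta-(2i+1)\eta$.

Again the required user exists. Otherwise, all the old users of $j$ are on $j$, with weights no smaller than before. Then (V1) would give
$$L(j)\ge z(j)-t-\eta=z'(j)-t'-(\delta-d(j))-\eta\ge z'(j)-t'-C\eta.$$

After the move, the receiving channel has load below $z'(j)$. No other load rises. The upper bounds obtained in the first phase are therefore preserved, and (V1) holds with error $C\eta$ when the second phase ends.

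It remains to check (V2). For users that were not moved in either phase, it follows from (3). A user moved from $k$ to $j$ has $d(k)-d(j)\le(2N-1)\eta$ in either phase. By (8) and (3),
$$\begin{aligned}
z'(j)+c_n(j)&\le z'(k)+c_n(k)+d(k)-d(j)+\eta\\
&\le\min_{k'}\bigl[z'(k')+c_n(k')\bigr]+(2N+1)\eta.
\end{aligned}$$
Thus the new state is $C\eta$-valid. Only mobile users were reassigned, and Lemma 1 is proved. ∎

**Remark 3:** One evaluation of $T_s$ takes one exchange of messages. A coordinator broadcasts $K$ prices, and each user replies with demands and weights computed from its own data. The solver in [14] uses on the order of $K^{60}$ evaluations per bit of precision, so the resulting bound is of theoretical rather than practical use.

## V. Performance of the Equilibrium

The windows also determine the equilibrium loads up to the weight of one user. In this section the probabilities are fixed and the utilities are positive. Let $P_{\max}=\max_nP_n$ and $w_{\max}=\max_n w_n$.

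In a *fluid equilibrium*, each user splits its weight among channels minimizing $L^*(k)+c_n(k)$, where $L^*$ denotes the resulting loads. One is obtained by minimizing $\frac12\sum_kL^*(k)^2+\sum_{n,k}w_nc_n(k)y_n(k)$ over fractional assignments $y$. The fluid rate of user $n$ is
$$R_n^*=P_n\max_ku_n(k)e^{-L^*(k)}.$$

**Theorem 3:** *Let the probabilities be fixed and rational, and let the utilities be positive and rational. For every $\gamma=2^{-m}$, one can compute, in time polynomial in the input length and $m$, an exact NEP such that*
$$|L(k)-L^*(k)|\le w_{\max}+\gamma\quad\text{and}\quad R_n\ge e^{-\gamma}(1-P_{\max})R_n^*$$
*for all $k$ and $n$. Moreover, some NEP satisfies both bounds with $\gamma=0$.*

*Proof:* Run the algorithm of Theorem 2, reducing ε if necessary so that $\eta=(N+2)\varepsilon$ satisfies $(K+2)\eta\le\gamma$. Consider the state returned by the first call to Lemma 1, in which all users are mobile. For the original weights and costs, it satisfies (V1) and (V2) with error η, and $t\le w_{\max}+\eta$. The final loads lie in $[z(k)-t-\eta,\ z(k)+\eta]$. We claim that
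$$z(k)-t-K\eta\le L^*(k)\le z(k)+K\eta. \tag{10}$$

Put $\Delta(k)=L^*(k)-z(k)$, and suppose that $\max_k\Delta(k)>K\eta$. Start a set $S$ with a maximizer. Repeatedly add any channel $j$ with $\Delta(j)\ge\Delta(k)-\eta$ for some $k\in S$. There are at most $K-1$ additions, so $\Delta>\eta$ on $S$.

Suppose that a user has fluid weight on $k\in S$ and occupies $j$ in the state. Adding its fluid optimality condition to (V2) gives $\Delta(j)\ge\Delta(k)-\eta$, so $j\in S$. Hence the total fluid load of $S$ is at most its total load in the state. By (V1), $\sum_{k\in S}\Delta(k)\le|S|\eta$, a contradiction.

For the lower bound, repeat the construction with $\Delta(k)=z(k)-t-L^*(k)$. Now every user that occupies a channel of $S$ in the state has all of its fluid weight in $S$. The lower bound in (V1) gives the same contradiction. This proves (10), and therefore
$$|L(k)-L^*(k)|\le t+(K+1)\eta\le w_{\max}+\gamma.$$

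At a NEP, $r_n(k_n)\ge r_n(k)\ge u_n(k)e^{-L(k)}$ for every $k$. The rate bound follows because $e^{-w_{\max}}=1-P_{\max}$. Finally, there are finitely many allocations, so one NEP satisfies the bounds for arbitrarily small γ. ∎

The coefficient of $w_{\max}$ cannot be replaced by a smaller constant. For a single user and $K$ equally good channels, the occupied channel has $L(k)-L^*(k)=(1-1/K)w_{\max}$.

## VI. Conclusion

We showed that an exact equilibrium of the heterogeneous multichannel ALOHA game can be computed in polynomial time, with no statistical assumption on the utilities. The same algorithm finds high-precision equilibria for users that follow monotone back-off rules satisfying A(1), A(2). For fixed probabilities and positive utilities, the computed equilibrium is close to the fluid equilibrium on every channel.

The algorithm relies on a coordinator and on a general contraction solver. It remains open whether a low-degree polynomial bound can be achieved by users that observe only idle and busy slots.
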